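# Complete Subpopulation Boolean Invariants Need Fourier Degree $n-o(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subpopulation Boolean Isomorphism (SBI) compares graphs through Boolean functions on their node sets. It was recently claimed to match graph isomorphism already at Fourier degree 2. We show that the degree required on $n$-node graphs is $n-o(n)$. For every $\varepsilon>0$ and large $n$, any choice of functions that respects node relabeling and has degree at most $n-n^{2/3+\varepsilon}$ confuses two graphs with different numbers of edges. Degree $n$ separates all graphs. The main ingredient is a two-block version of the theorem of von zur Gathen and Roche: a Boolean function that is symmetric in each of two blocks of $m$ variables, and depends on both, has degree greater than $2m-m^{2/3+\varepsilon}$. Known results on symmetric functions give only $m-o(m)$. The theorem extends to bounded integer-valued functions, for which the exponent $2/3$ cannot be lowered below $1/2$.

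## I. Introduction

The expressive power of a Graph Neural Network (GNN) is usually measured against a graph invariant, such as the Weisfeiler–Leman (WL) test. Motivated by fairness, Pal [1] proposed the SBI invariant. It attaches to each $n$-node graph $G$ a Boolean function $f_G$ that selects a family of node subsets, and it compares these functions up to relabeling. Pal grades the invariant by Fourier degree, and Theorem 9 of [1] asserts that degree 2 is as expressive as graph isomorphism.

That assertion cannot hold as stated. The quadratic polynomial $\sum_{uv\in E(G)}x_ux_v$ does determine $G$, but it is not Boolean in general, and a Boolean function of degree 2 depends on at most four variables [4]. This leaves the question of how large the degree has to be.

In this work, we answer the question asymptotically. If $f_G$ is determined by the graph and not by the names of its nodes, then separating all graphs takes degree $(1-o(1))n$. The obstruction is the complete bipartite graph $K_{m,m}$. A function attached to it sees only how many nodes a subset contains on each side. We prove that any Boolean function depending on both counts has degree greater than
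$$2m-m^{2/3+\varepsilon}$$
for large $m$. This bound is our main result and occupies most of the paper.

## II. Related Work and Background

### A. Expressive Power of GNNs

Message-passing GNNs are bounded by the 1-WL test [2], [3]. Pal [1] showed that unrestricted SBI captures graph isomorphism, by letting $f_G$ accept exactly the edges of $G$. This gives the upper bound $n$ on the degree. The junta theorems of Nisan and Szegedy [4] and of Chiarelli, Hatami and Saks [5] give a lower bound of order $\log n$.

### B. Degree of Symmetric Functions

Von zur Gathen and Roche [6] proved that a nonconstant symmetric Boolean function of $m$ variables has degree $m-o(m)$, with an error controlled by gaps between primes. Sun and Wang [7] recently improved on the prime-gap error. Cohen, Shpilka and Tal [8] obtained degree $m-o(m)$ for larger integer ranges.

For two blocks, fixing one block and applying these results gives $m-o(m)$. We know of no earlier bound with a leading constant above 1. The argument of [6] uses the fact that $p$ bits whose sum is divisible by $p$ must be equal, and this fails for a $p\times p$ array of bits. We keep their idea of reducing finite differences modulo primes near $m$, but use many primes together.

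### C. Pseudo-Polynomials and Multiple Zeros

Perelli and Zannier [9] used pigeonhole arguments to find recurrences for sequences with $a_{y+p}\equiv a_y\pmod p$; see also [10]. Lemma 4 adapts their method to a sequence known only on two short, distant intervals. The product in Lemma 5 is a two-variable form of Atkinson's construction for the Erdős–Szekeres problem [11]. The exponent $2/3$ for vanishing moments of a planar array, which appears in Lemma 6, goes back to Kós, Ligeti and Sziklai [12]. We also use the standard arguments behind Szemerédi's cube lemma and the Fine–Wilf periodicity theorem.

## III. Preliminaries

Logarithms are natural unless a base is shown, and $\operatorname{polylog}m$ means $(\log m)^{O(1)}$.

An *array* is an integer-valued function on a rectangle in $\mathbb Z^2$. Put $XF(x,y)=F(x+1,y)$ and $YF(x,y)=F(x,y+1)$. An *operator* is an integer Laurent polynomial $P$ in $X,Y$. The array $PF$ is defined wherever all the shifts occurring in $P$ are defined, and $PF=0$ refers to that whole rectangle. We translate rectangles freely. The norm $\|P\|$ is the sum of the absolute values of the coefficients. The *width* of a Laurent polynomial in a variable is its largest exponent minus its smallest.

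A function on $\{0,1\}^m\times\{0,1\}^m$ that is symmetric in each block has the form $f(u,v)=F(|u|,|v|)$. Newton's formula gives
$$F(x,y)=\sum_{0\le i,j\le m}c_{ij}\binom xi\binom yj,\qquad c_{ij}=(X-1)^i(Y-1)^jF(0,0).$$
Since $\binom{|u|}{i}$ is the $i$th elementary symmetric polynomial in $u$, the Fourier degree of $f$ equals
$$\deg F:=\max\{i+j:c_{ij}\ne0\}.$$
If $F$ is an array, the displayed polynomial is integer-valued on $\mathbb Z^2$. We call $F$ *additive* if $F(x,y)=g_1(x)+g_2(y)$, or equivalently if $(X-1)(Y-1)F=0$.

The $i$th *moment* of $\sum_xa_xz^x$ is $\sum_xa_xx^i$. The moments of orders $0,\dots,s$ vanish exactly when $(z-1)^{s+1}$ divides the polynomial. We use three known results.

**Fact 1** (Borwein–Erdélyi–Kós [13]). A nonzero integer Laurent polynomial of width at most $d$, with coefficients bounded by $e^K$ for some $K\ge1$, vanishes at $1$ to order $O(\sqrt{dK})$.

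**Fact 2** (primes in short intervals; see [14, §1.2]). Uniformly for $x^{3/5}\le L\le x$, $q\le(\log x)^C$ with $C$ fixed, and $\gcd(a,q)=1$, the primes $p\equiv a\pmod q$ in $(x-L,x]$ have product $\exp((1+o(1))L/\varphi(q))$.

**Fact 3** (Siegel's lemma). A system of $r$ homogeneous linear equations in $2r$ unknowns, with integer coefficients bounded by $A\ge1$, has a nonzero integer solution bounded by $2rA$.

## IV. Fourier Degree of Two-Block Functions

In this section, we show that a bounded array of degree noticeably below $2m$ is additive. We apply difference operators to make it vanish near the corners, then along the sides, and then everywhere. Finally we remove those operators.

Fix $0<\delta\le1/100$, let $m$ be large, and set
$$s=\lceil m^{2/3+5\delta}\rceil,\qquad t=\lceil m^{2/3+7\delta}\rceil .$$
Implied constants may depend on $\delta$ and on the bound for the entries of the original array.

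**Definition 1** (Admissible Array). An array is *admissible* if:

- its side lengths lie between $m-\operatorname{polylog}m$ and $m$;
- its entries are $O(1)$;
- it is the restriction of an integer-valued polynomial of total degree at most $2m-20t$.

An array *vanishes to depth $d$* at a corner if it is zero within $\ell_\infty$-distance $d$ of that corner.

Admissibility is preserved by reflections, by transposition, and by operators of norm $O(1)$ and polylogarithmic widths. Such operators reduce depths by at most $\operatorname{polylog}m$.

### A. Congruences and Corners

**Lemma 1.** *Let $F$ be admissible, let $p\ge m-7t$ be prime, and let $0\le i,j\le s$. Let each sum below run over $p$ consecutive integers, with all points in the domain of $F$. Then*
$$(X^p-1)(Y^p-1)F=0,\tag{1}$$
$$\sum_xx^i\big(F(x,y+p)-F(x,y)\big)\equiv0\pmod p,\tag{2}$$
$$\sum_x\sum_yx^iy^jF(x,y)\equiv0\pmod p.\tag{3}$$

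*Proof.* The degree of $x^iy^jF$ is less than $2p-2$. So $(X-1)^a(Y-1)^b$ annihilates it for $a,b\in\{p-1,p\}$. Modulo $p$,
$$(X-1)^p\equiv X^p-1,\qquad (X-1)^{p-1}\equiv1+X+\dots+X^{p-1}.$$
This gives all three statements modulo $p$. The left side of (1) is $O(1)$, so it is zero. ∎

We also need two auxiliary facts in one variable.

**Lemma 2.** *Let $u:\{0,\dots,\mu\}\to\mathbb Z$ have entries $O(1)$.*

1. *If $(X^h-1)^ku=0$ and $hk=o(\mu)$, then $(X^h-1)u=0$.*
2. *If $m-\operatorname{polylog}m\le\mu\le m$ and $u$ has degree less than $m-9t$, then $u$ is constant.*

*Proof.* **Part 1.** On each class modulo $h$, the sequence is a polynomial of degree less than $k$. It takes some value at least $k$ times, so it is constant on that class.

**Part 2.** By Fact 2, there are primes $p<p'$ in $[m-3t,m-2t]$ with $h=p'-p=O(\log m)$. As in Lemma 1, $(X^p-1)u=0$ and $(X^{p'}-1)u=0$. Hence $u(x+h)=u(x-p)=u(x)$ for $p\le x\le\mu-h$. So $g=(X^h-1)u$ is supported on $x<p$.

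For every prime $q\in[m-2t,m-t]$ and every $i\le s$, the identity $(X-1)^{q-1}(x^ig)=0$ shows that $q$ divides $\sum_xx^ig(x)$. This moment has size at most $e^{o(t)}$, while these primes have product $e^{(1+o(1))t}$. So the moments vanish, and Fact 1 gives $g=0$. The polynomial $u(x+h)-u(x)$ now has more zeros than its degree. Thus $u$ is a periodic polynomial and is constant. ∎

The next lemma clears the corners.

**Lemma 3.** *There is a positive integer $h\le\operatorname{polylog}m$ such that, for every admissible $F$,*

- *$(X^h-1)(Y^h-1)(X^hY^h-1)F$ vanishes to depth $5t$ at the lower left and upper right corners;*
- *$(X^h-1)(Y^h-1)(X^h-Y^h)F$ vanishes to depth $5t$ at the other two corners.*

*Proof.* Suppose $S$ has at least $\alpha t$ elements in an interval of length $t$, where $1/\alpha\le\operatorname{polylog}m$. At least $\alpha t/4$ gaps between consecutive elements are at most $4/\alpha$. So for some $h_1\le4/\alpha$, the set $\{p\in S:p-h_1\in S\}$ has at least $\alpha^2t/16$ elements.

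Apply this three times, starting with the primes in $[m-7t,m-6t]$. We obtain $p_*$ and positive $h_1,h_2,h_3\le\operatorname{polylog}m$ such that
$$p_\omega=p_*-\omega_1h_1-\omega_2h_2-\omega_3h_3$$
is a prime in that interval for every $\omega\in\{0,1\}^3$.

Let the domain be $[0,m_1]\times[0,m_2]$, and let $0\le x\le m_1-p_*$ and $0\le y\le m_2-p_*$. Put
$$x_\omega=x+\omega_1h_1+\omega_3h_3,\qquad y_\omega=y+\omega_2h_2+\omega_3h_3 .$$
By (1),
$$F(x_\omega,y_\omega)=F(x_\omega+p_\omega,y_\omega)+F(x_\omega,y_\omega+p_\omega)-F(x_\omega+p_\omega,y_\omega+p_\omega).$$
The three terms on the right are independent of $\omega_1$, $\omega_2$ and $\omega_3$, respectively. The alternating sum over $\omega$ therefore gives
$$(X^{h_1}-1)(Y^{h_2}-1)(X^{h_3}Y^{h_3}-1)F(x,y)=0 .$$
For $h=h_1h_2h_3$, the first operator in the statement is a multiple of this one. That proves the claim at the lower left corner. The other corners follow by reflection. ∎

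### B. Pseudo-Polynomials on Two Windows

Let $m-\operatorname{polylog}m\le\mu\le m$. Let $I$ consist of the integers of one parity in $[0,2t]$, and $J$ of the integers of the other parity in $[\mu-2t,\mu]$. We call $I$ and $J$ the *windows*, and keep this name when they are shortened by $o(t)$ points.

**Definition 2** (Pseudo-Polynomial). A function $M:I\cup J\to\mathbb Z$ is a *pseudo-polynomial* if $M(y+p)\equiv M(y)\pmod p$ whenever $y\in I$, $y+p\in J$ and $p$ is prime.

Pseudo-polynomials form a ring containing $\mathbb Z[y]$. The shift $M(y+2)$ is a pseudo-polynomial on shortened windows.

**Lemma 4.** *Let $K$ be an integer with $m^{2/3}\le K\le t/\log^4m$. A pseudo-polynomial $M$ with $|M|\le e^K$ agrees on $I\cup J$ with a single polynomial of degree less than $6K$.*

*Proof.* **1. A dimension bound.** Let $L$ be an integer with $m^{2/3}\le L=o(t)$. Suppose a pseudo-polynomial bounded by $e^{3L}$ vanishes at $3L$ consecutive points of one window. Its value at any point of the other window is divisible by all primes among some $3L$ consecutive odd integers in $[m/2,m]$. These primes have product $e^{(6+o(1))L}$, so that value is zero. Reversing the roles of the windows shows that the function vanishes on both.

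Now take $6L$ pseudo-polynomials bounded by $e^L$ on common windows. Fact 3 gives a nontrivial integer combination, with coefficients bounded by $6Le^L$, that vanishes at $3L$ consecutive points. It is bounded by $e^{3L}$, so it is zero. Hence the pseudo-polynomials bounded by $e^L$ span a complex space of dimension less than $6L$.

**2. A recurrence.** Apply this with $L=K$ to the shifts $M(y+2j)$, $0\le j<6K$. Discard any zero coefficients at the two ends of the relation. By the first paragraph, the resulting recurrence holds wherever it is defined. So on each window,
$$M(y)=\sum_{\xi\in\Xi}P_\xi(y)\,\xi^{\lfloor y/2\rfloor},\qquad \sum_{\xi\in\Xi}(1+\deg P_\xi)<6K .$$
The set $\Xi\subset\mathbb C^\times$ and the nonzero polynomials $P_\xi$ may depend on the window. For $\xi\in\Xi$, the function $\xi^{\lfloor y/2\rfloor}$ is a complex combination of the same shifts on that window. To see this, apply the minimal recurrence operator with one factor belonging to $\xi$ removed.

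**3. The roots have small order.** Fix a window. Let $\Gamma$ be the multiplicative monoid generated by $\Xi$, and let $k=\lceil20\log m\rceil$. Suppose $|\Gamma|\ge k$. The set of products of at most $j$ generators grows strictly with $j$ until it equals $\Gamma$. So there are distinct $\gamma_1,\dots,\gamma_k\in\Gamma$, each a product of fewer than $k$ generators.

Consider the products of a power $y^i$, $0\le i<kK$, with fewer than $k$ of the shifts of $M$. They are pseudo-polynomials bounded by $e^L$, where $L=\lceil2kK\log m\rceil=o(t)$. On the chosen window their span contains the $k^2K$ functions $y^i\gamma_j^{\lfloor y/2\rfloor}$. These are linearly independent on any $k^2K=o(t)$ consecutive points. Since $k^2K>6L$, this contradicts Step 1.

Thus $\Gamma$ is a finite group of order less than $k$. Let $q=O(\log^2m)$ be twice the product of the orders for the two windows. Each class $r$ modulo $q$ meets exactly one window, and on it $M$ agrees with a polynomial $M^{(r)}$ of degree less than $6K$.

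**4. These polynomials coincide.** Put $D=q^{6K}(6K)!$. Newton interpolation along the class $r$ shows that $DM^{(r)}\in\mathbb Z[y]$, and that $|DM^{(r)}|\le e^{O(K\log m)}$ on $[0,m]$.

Fix a sign, and let $y\in I$ lie in class $r$. For every prime $p\equiv\pm1\pmod q$ with $y+p\in J$,
$$DM^{(r\pm1)}(y)\equiv DM^{(r\pm1)}(y+p)=DM(y+p)\equiv DM^{(r)}(y)\pmod p .$$
By Fact 2 these primes have product at least $e^{t/q}$, and $K\log m=o(t/q)$. So $M^{(r\pm1)}(y)=M^{(r)}(y)$. There are more than $6K$ such points $y$, so $M^{(r\pm1)}=M^{(r)}$. This holds for both signs and every class $r$ meeting $I$, so all the polynomials are equal. ∎

### C. From the Corners to the Whole Grid

The following lemma is the central step. It shows that vanishing at the corners forces periodicity along the sides.

**Lemma 5.** *Let $F$ be admissible on $[0,\mu]^2$ and vanish to depth $2t$ at all four corners. Then $F(x,y+2)=F(x,y)$ whenever $y$ and $y+2$ both lie in $[0,2t]$ or both lie in $[\mu-2t,\mu]$.*

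*Proof.* Fix either choice of parity for the windows, and keep only the rows $y\in I\cup J$. They are supported in $2t<x<\mu-2t$, and we extend them by zero to all $x\in\mathbb Z$.

A prime difference between the windows satisfies $\mu-4t\le p\le\mu$. Thus some $p$ consecutive integers in $[0,\mu]$ contain the supports. By (2), the moment
$$M_i(y)=\sum_xx^iF(x,y)$$
is a pseudo-polynomial for each $i\le s$. Since $|M_i|\le m^{i+2}$, Lemma 4 shows that $M_i$ is a single polynomial of degree $O(m^{2/3}+i\log m)$ on $I\cup J$.

Put $W=Y^2$, and let operators in $X,W$ act on both windows at once. We must show that $(1-W)F=0$. We have
$$\sum_xx^i\,(X^aW^bF)(x,y)=\sum_{j\le i}\binom ij(-a)^{i-j}M_j(y+2b).\tag{4}$$
So if $U=PF$, each moment of order at most $s$ of
$$U_y(z):=\sum_xU(x,y)z^x$$
is a single polynomial in $y$ on both windows, of degree $O(s\log m)=o(t)$.

**1. An annihilator of small norm.** Put
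$$A=\lceil m^{1/3-3\delta}\rceil,\qquad B=\lceil m^{4\delta}\rceil,\qquad N=A^2B^2,\qquad E=2AB^2 .$$
For $|a|<A$ and $|b|<B$, let $\kappa_{ab}=(A-|a|)(B-|b|)$, and define
$$Q=\prod_{(a,b)\ne(0,0)}(1-X^aW^b)^{\kappa_{ab}} .$$
This product has $N-AB$ factors. Its $X$-width is at most $NA=o(m)$, and its $W$-width is at most $NB=o(t)$.

For $|\zeta|=|\eta|=1$, the sum $\sum_{a,b}\kappa_{ab}\zeta^a\eta^b$ is a product of two Fejér kernels and is nonnegative. With $\rho=1-1/N$, it follows that
$$\sum_{a,b}\kappa_{ab}\log|1-\rho\zeta^a\eta^b|=-\sum_{k\ge1}\frac{\rho^k}{k}\sum_{a,b}\kappa_{ab}\zeta^{ka}\eta^{kb}\le0 .$$
The term $(a,b)=(0,0)$ on the left is $-AB\log N$. Also $|1-\theta|\le\rho^{-1/2}|1-\rho\theta|$ when $|\theta|=1$. Therefore $\log|Q(\zeta,\eta)|\le AB\log N+1$. As $Q$ has at most $m^2$ terms,
$$\log\|Q\|=O(AB\log m).$$

For $i\le m^{2/3+\delta}$, the right side of (4) is a polynomial in $(a,b)$ of total degree $O(m^{2/3+\delta}\log m)=o(N)$. Since $Q$ vanishes to order $N-AB$ at $(1,1)$, these moments are zero for every row of $QF$. By Fact 1, a nonzero row could vanish at $1$ only to order
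$$O\big(\sqrt{mAB\log m}\big)=o(m^{2/3+\delta}).$$
Hence $QF=0$.

**2. A single binomial.** Let $P$ have $X$-width $o(m)$, $W$-width $o(t)$, and $\log\|P\|=O(E\log m)$. Suppose that
$$U=PF\ne0,\qquad (1-X^aW^b)U=0,\qquad |a|<A,\quad 0<|b|<B .$$
We claim that $a/b\in\{0,\pm2\}$. If the $X$-width of $P$ is $o(t)$, we claim further that $(1-W)U=0$.

Changing the signs of both $a$ and $b$ if necessary, assume $b>0$. Then $U_{y+2b}=z^aU_y$. So
$$V_y(z)=z^{-ay}\,U_y(z^{2b})$$
has period $2b$ in $y$ on each window. Its $i$th moment is $\sum_x(2bx-ay)^iU(x,y)$. For $i\le s$ this is a single polynomial in $y$ of degree $o(t)$, and periodicity on a window forces it to be constant. Thus
$$(z-1)^{s+1}\mid V_y-V_{y'}$$
for all $y,y'$, even when they lie in different windows.

The supports of $V_y$ and $V_{y'}$ could be far apart, so we first consider the Wronskian
$$V_y\frac{dV_{y'}}{dz}-V_{y'}\frac{dV_y}{dz}.$$
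It has width $O(Bm)$, its coefficients are at most $e^{O(E\log m)}$, and it is divisible by $(z-1)^s$. Since
$$\sqrt{BmE\log m}=O\big(m^{2/3+9\delta/2}\sqrt{\log m}\big)=o(s),$$
Fact 1 shows that it is zero. So $V_y$ and $V_{y'}$ are linearly dependent. Their difference then has width $O(Bm)$, and Fact 1 gives $V_y=V_{y'}$. This common polynomial is nonzero.

All exponents of $V_y$ are congruent to $-ay$ modulo $2b$. Hence $2b\mid a(y-y')$ for all $y,y'$. These differences include $2$ and an odd number, so $\lambda=a/(2b)$ is an integer, and
$$U_y=z^{\lambda(y-y')}U_{y'} .$$
We can take $y-y'=\mu-o(t)$. All rows of $U$ are supported in one interval, whose length is at most $\mu-4t$ plus the $X$-width of $P$. Therefore $|\lambda|\le1$, and $\lambda=0$ when that width is $o(t)$. This proves both claims.

**3. Removing the factors.** For a rational $\sigma$, let $Q_\sigma$ be the product of the factors of $Q$ with $b\ne0$ and $a/b=\sigma$. It has at most $E$ factors, counted with multiplicity. Exact division by $1-X^aW^b$ replaces coefficients by partial sums, so here each division multiplies the norm by at most $m^2$. Thus $\log\|Q/Q_\sigma\|=O(E\log m)$.

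If $(Q/Q_\sigma)F\ne0$, apply the factors of $Q_\sigma$ one at a time and take the last nonzero array. Each factor at most doubles the norm of the operator, so Step 2 gives $\sigma\in\{0,\pm2\}$. Consequently
$$(Q/Q_\sigma)F=0\qquad\text{for all }\sigma\notin\{0,\pm2\}.$$

Regard the rows in a window as a sequence over the field $\mathbb Q(z)$, with $X$ acting as multiplication by $z^{-1}$. If $P_1(W)$ and $P_2(W)$ annihilate a sequence of length $\ell\ge\deg P_1+\deg P_2$, then so does their greatest common divisor. Indeed, each multiple of that divisor of degree less than $\ell$ can be written as $A_1P_1+A_2P_2$ with both terms of degree less than $\ell$.

Binomials with different ratios $a/b$ and $a'/b'$ are coprime over $\mathbb Q(z)$, since a common root would give $z^{ab'-a'b}=1$. Taking greatest common divisors repeatedly, we obtain
$$Q_0Q_2Q_{-2}F=0 .$$
This product has at most $3E$ factors, each of widths $O(B)$, and $EB=o(t)$. By the second claim of Step 2, we may replace its factors one at a time by $1-W$, and the product still annihilates $F$. So $(1-W)^{3E}F=0$. Lemma 2(1), applied to each column in each window, gives $(1-W)F=0$. ∎

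**Lemma 6.** *If an admissible $F$ vanishes to depth $3t$ at all four corners, then $(X^2-1)(Y^2-1)F=0$.*

*Proof.* It suffices to treat each maximal square in the domain. So assume that the domain is $[0,\mu]^2$ and the depth is $2t$. By Lemma 5 and its transpose, $\Phi=(X^2-1)(Y^2-1)F$ is supported on $x,y<\mu-2t$.

Apply (3) to $\Phi$. For $i+j\le s$, the sum $\sum_{x,y}x^iy^j\Phi(x,y)$ is divisible by every prime in $[\mu-2t,\mu-t]$. It has size at most $e^{o(t)}$, so it is zero.

Let $\Psi(z,w)=\sum_{x,y}\Phi(x,y)z^xw^y$ and $L=m^{1/3}\log m$. For coprime positive $a,b\le L$, the polynomial $\Psi(z^a,z^b)$ has degree $O(mL)$ and coefficients $O(m^2)$. It is divisible by $(z-1)^{s+1}$, so Fact 1 shows that it is zero. Hence all the distinct irreducible polynomials $z^b-w^a$ divide $\Psi$. Their degrees in $z$ sum to $\Omega(L^3)$, which exceeds $m$. Thus $\Psi=0$. ∎

### D. The Degree Bound

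**Theorem 1.** *Fix $R\ge1$ and $\varepsilon>0$, and let $m$ be sufficiently large. Every $F:\{0,\dots,m\}^2\to\mathbb Z$ with*
$$|F|\le R,\qquad \deg F\le2m-m^{2/3+\varepsilon}$$
*is additive. In particular, a Boolean function that is symmetric in each of two blocks of $m$ variables, and depends on both blocks, has Fourier degree greater than $2m-m^{2/3+\varepsilon}$.*

*Proof.* Choose $\delta$ with $7\delta<\varepsilon$, so that $F$ is admissible. Lemmas 3 and 6 give
$$(X^2-1)(Y^2-1)(X^h-1)(Y^h-1)(X^hY^h-1)(X^h-Y^h)F=0.\tag{5}$$
Call $X^j-1$ and $Y^j-1$ *axis factors* when $1\le j\le\operatorname{polylog}m$. Put $k=m-9t$.

**1. Diagonal factors.** We claim that an admissible $U$ annihilated by $X^hY^h-1$ or $X^h-Y^h$ is annihilated by a product of $O(1)$ axis factors. By reflection, assume $(X^hY^h-1)U=0$.

Let $U_1=(X^h-1)(Y^h-1)(X^h-Y^h)U$. By Lemma 3, it vanishes to depth $5t$ at the upper left and lower right corners. Use Fact 2 to choose a prime $p\equiv1\pmod h$ in $[m-5t,m-4t]$. Then (1) reduces to
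$$U_1(x,y)+U_1(x+p,y+p)=0$$
whenever both points lie in the domain. Since $U_1$ has period $(h,h)$, the array $(1+XY)U_1$ vanishes at both $(x,y)$ and $(x+p-1,y+p-1)$. It therefore vanishes to depth $3t$ at all four corners.

By Lemma 6, $U_2=(X^2-1)(Y^2-1)U_1$ satisfies $(1+XY)U_2=0$. So
$$U_2(x,y)=(-1)^yg(x-y)$$
for a bounded integer sequence $g$ on an interval of length $2m-\operatorname{polylog}m$. If $Z$ is the shift on $g$, then $(X-1)(Y-1)$ acts as $-Z^{-1}(Z^2-1)$. Since $2k>\deg U_2$, we have $(Z^2-1)^kg=0$ wherever it is defined. Lemma 2(2) makes $g$ constant on each parity class. Hence $(X^2-1)U_2=0$.

Consequently
$$(X^2-1)^2(Y^2-1)(X^h-1)(Y^h-1)U$$
has both periods $(h,h)$ and $(h,-h)$. It then has period $(2h,0)$, because one can pass from $(x,y)$ to $(x+2h,y)$ through one of the points $(x+h,y\pm h)$ inside the rectangle. This proves the claim.

**2. Axis factors.** We claim that an admissible $U$ annihilated by an axis factor is additive. By symmetry, assume $(X^j-1)U=0$. Each row of $(Y-1)^kU$ is a polynomial of degree at most $m-11t$ with period $j$ on an interval of length $m-\operatorname{polylog}m$. So each such row is constant. Every column of $(X-1)U$ therefore has degree less than $k$, and Lemma 2(2) gives $(X-1)(Y-1)U=0$.

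**3. Conclusion.** By Step 1, the two diagonal factors in (5) may be replaced in turn by products of axis factors. By Step 2, each axis factor may then be replaced by $(X-1)(Y-1)$. At every replacement, the other factors carry $F$ to an admissible array. We obtain $(X-1)^r(Y-1)^rF=0$ with $r=O(1)$. Lemma 2(1), applied to rows and then to columns, gives $(X-1)(Y-1)F=0$.

Finally, $g_1(x)+g_2(y)$ takes at least three values when neither summand is constant. This proves the Boolean statement. ∎

The next result shows that the statement for integer arrays needs a polynomial error term.

**Theorem 2.** *For $m\ge4$ there is a non-additive $F:\{0,\dots,m\}^2\to\{-1,0,1\}$ with $\deg F\le2m-\lfloor\sqrt m\rfloor+1$.*

*Proof.* Let $k=\lfloor\sqrt m\rfloor-1$. There are $2^{m^2}$ arrays with entries in $\{0,1\}$ that vanish on both axes. Each has $k(k+1)/2$ Newton coefficients with $i+j>2m-k$, and each coefficient has at most $2^{2m+1}$ possible values. Since $(2m+1)k(k+1)/2<m^2$, two of the arrays agree in all these coefficients. Their difference has degree at most $2m-k$. It is nonzero and vanishes on both axes, so it is not additive. ∎

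## V. Expressivity under a Fourier Degree Constraint

In this section, we return to graphs. We first make explicit the requirement that subpopulations do not depend on node names.

**Definition 3** (SBI Rule). An *SBI rule* assigns to each graph $G$ on $[n]$ a function $f_G:2^{[n]}\to\{0,1\}$ such that $f_{\pi G}(\pi S)=f_G(S)$ for every permutation $\pi$. Its *degree* is the largest Fourier degree of any $f_G$. It is *complete* if non-isomorphic graphs receive non-isomorphic functions.

The adjacency encoding of [1] is a complete rule. Any choice of $f_G(S)$ through an isomorphism-invariant property of the induced subgraph $G[S]$ is also a rule.

**Theorem 3.** *Fix $\varepsilon>0$ and let $n$ be sufficiently large. Every SBI rule of degree at most $n-n^{2/3+\varepsilon}$ assigns the same function to two graphs with different numbers of edges. Hence the least degree $D(n)$ of a complete rule satisfies*
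$$n-n^{2/3+\varepsilon}<D(n)\le n .$$

*Proof.* Let $m=\lfloor n/2\rfloor$, and fix two disjoint blocks of $m$ nodes. For large $n$, the degree of the rule is at most $2m-m^{2/3+\varepsilon}$.

Suppose $G$ is invariant under permutations within the blocks and under exchanging the blocks. Then so is $f_G$. If $n$ is odd, fix the remaining variable, which does not increase the degree. By Theorem 1, the resulting function depends on at most one block. The exchange symmetry then makes it constant.

For even $n$, this leaves two possible functions for three graphs: the empty graph, $K_{m,m}$ and $K_{2m}$. For odd $n$, it leaves the four functions of the remaining variable. There are now six graphs, obtained from the previous three by making the last node isolated or adjacent to all others. In both cases the listed graphs have distinct edge counts, and two of them receive the same function. The adjacency encoding gives the upper bound. ∎

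The 1-WL test determines the number of edges. So the same lower bound holds for any rule that separates all pairs of graphs separated by 1-WL.

The lower bound comes from symmetry, and counting graphs cannot produce it. On graphs without nontrivial automorphisms, logarithmic degree is enough.

**Theorem 4.** *For large $n$, some SBI rule of degree at most $\lceil2\log_2n\rceil$ separates all non-isomorphic asymmetric graphs on $n$ nodes.*

*Proof.* The Boolean functions of the first $\lceil2\log_2n\rceil$ variables represent at least $2^{n^2}/n!\ge2^{\binom n2}$ isomorphism classes. Choose one graph from each asymmetric isomorphism class, and give these graphs pairwise non-isomorphic functions of that kind. Extend the assignment by relabeling. This is well defined because the graphs are asymmetric. Give every other graph the zero function. ∎

## VI. Application to Fair Graph Learning

Suppose a sensitive attribute splits $n=2m$ nodes into two equal groups. A *head-count criterion* selects a subpopulation using only its number of members from each group. Quotas and balance conditions are examples. Theorem 1 says that every such criterion involving both groups has nearly full Fourier degree. Combined with the locality observation behind Theorem 2 of [1], this limits message passing with a linear readout.

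**Theorem 5.** *Fix $\varepsilon>0$, and let $n=2m$ be sufficiently large. On a fixed graph with fixed group labels, suppose a $T$-layer message-passing GNN receives the membership bits of a subpopulation and outputs the sum of its node outputs. If it exactly computes a head-count criterion that depends on both groups, then some ball of radius $T$ contains more than $n-n^{2/3+\varepsilon}$ nodes.*

*Proof.* Each node output depends only on the bits in a ball of radius $T$. So the degree of the sum is at most the size of the largest such ball. By Theorem 1, that degree exceeds $2m-m^{2/3+\varepsilon}\ge n-n^{2/3+\varepsilon}$. ∎

On a cycle this forces $T\ge n/2-o(n)$, which is asymptotically the diameter.

## VII. Conclusion

A complete SBI invariant needs Fourier degree $(1-o(1))n$, so the adjacency encoding of [1] is asymptotically optimal in degree. The reason is that a bounded integer function of two equal-range counts is either additive or of nearly full degree.

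The exact second-order term remains open. For bounded integer arrays, Theorems 1 and 2 place its exponent between $1/2$ and $2/3$. The example in Theorem 2 is allowed three values, so we have not ruled out a bounded gap for Boolean functions or for $n-D(n)$. We have also not treated blocks of very different sizes, or more than two blocks.
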